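\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\CR}{\mathrm{CR}}

\begin{document}
\title{Regret on a Budget: The Approximability of the Coins Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the coins problem, the basic model of budgeted learning. A learner is given coins with independent known priors, makes $T$ flips and selects one coin. Its regret is the expected difference between the largest bias and the selected bias. Madani, Lizotte and Greiner asked in 2004 whether the problem is NP-hard when all flips cost the same, and whether an efficient policy can come within a constant factor of the optimal regret. Existing approximation algorithms bound the reward and do not control this ratio.

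We settle both questions. With unit costs and priors supported on at most five points, the optimal regret is NP-hard to approximate within $2^{L^{1-\epsilon}}$, where $L$ is the input length and $\epsilon>0$ is any constant. Two algorithms mark the limits of this hardness. For any number of coins with a common prior, a quasi-polynomial algorithm matches the optimal regret up to an inverse-polynomial additive term, using $(1+\epsilon)T$ flips. It also attains $1+\epsilon$ times the optimal cumulative regret, up to the same term and with no extra flips. For arbitrary independent priors, a polynomial-time policy is within $e/(e-1)$ of the optimal cumulative regret.
\end{abstract}

\section{Introduction}\label{sec:intro}
We ask how closely an efficient learner can approach the Bayes-optimal regret. In the coins problem there are $n$ coins whose unknown biases $\theta_1,\ldots,\theta_n$ have independent known priors. The learner chooses $T$ flips adaptively and then selects a coin. The coins may stand for treatments in a clinical trial or for classifiers under evaluation. The problem is also called active model selection, or Bayesian fixed-budget best-arm identification.

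Madani, Lizotte and Greiner posed its complexity as an open problem \cite{mlg-colt}. They placed it in PSPACE and proved NP-hardness by a reduction from Knapsack, which needs coins with different costs. They left the unit-cost case open \cite[Section~2.4]{mlg-uai}; see also \cite[Section~1]{guha-future}. They further asked for an efficient policy whose regret is at most a constant times the optimum, after showing that round robin, random sampling and bounded lookahead all fail this test \cite[Section~3.1]{mlg-uai}.

Let $V_A$ be the expected bias of the coin selected by a policy $A$, and let $V^*$ be the largest such value. With $\theta^*=\max_i\theta_i$, the regret splits as
\begin{equation}\label{eq:split}
 \E\theta^*-V_A=(\E\theta^*-V^*)+(V^*-V_A).
\end{equation}
The first term is forced by the budget. The second is due to the algorithm. Approximation algorithms based on linear programming compare the second term with $V^*$. Guha and Munagala obtained the first constant factors and later reached $V_A\ge V^*/(3+\epsilon)$ \cite{GM07,GM13}. Guha improved this to $V_A\ge0.43\,V^*$ \cite{guha-future}. The question of Madani et al.\ compares the second term with the first, which can be far smaller than $V^*$ (Example~\ref{ex:reward}).

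\paragraph{The challenge of a small optimum.}
When the optimal regret is small, it is determined by rare histories. Suppose each coin has bias $1$ with overwhelming probability. Every tail then makes the current history less likely, and so reduces the cost of a later mistake. A coin that shows heads must be flipped often enough to be trusted. Whether the remaining flips suffice depends on the time and on how unlikely the history already is. We choose priors for which a coin is safe to start at only one or two prescribed times. A near-optimal policy must then solve a sequencing problem along the history in which every flip is a tail. That problem encodes satisfiability.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{Inapproximability with unit costs.}
The optimal regret is NP-hard to approximate within $2^{L^{1-\epsilon}}$, even with a unary budget and five atoms per prior. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time policy attains this ratio (Theorem~\ref{thm:hard}). In particular, the unit-cost problem is NP-hard (Corollary~\ref{cor:exact}).

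\item \emph{Approximation schemes for a common prior.}
If all coins have the same prior, $(1+\epsilon)T$ flips suffice to match the optimal regret up to an additive $\delta$. For cumulative regret we obtain the factor $1+\epsilon$, up to the same term. Both policies are computed in $\exp(O(\epsilon^{-3}\log^4(T/\delta)))$ operations, for every $n$ (Theorem~\ref{thm:scheme}). The direct dynamic program has $T^{O(n)}$ states.

\item \emph{A separation between the two regrets.}
For arbitrary independent priors, the optimal cumulative regret can be approximated within $e/(e-1)$ in polynomial time (Theorem~\ref{thm:cumulative}). This includes the priors used in our hardness proof. Thompson sampling has no constant ratio (Example~\ref{ex:ts}).
\end{itemize}

Our hard instances have multimodal priors and exponentially small regret, and the hardness concerns the exact budget. Madani et al.\ also asked about unimodal priors. We do not settle that variant.

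Section~\ref{sec:model} defines the objectives, and Section~\ref{sec:hard} proves the hardness results. Sections~\ref{sec:common} and~\ref{sec:cumulative} give the two algorithms. The appendices contain the examples and the proof of a rounding lemma.

\subsection{Other related work}

\paragraph{Hardness of stochastic minimization.}
Goel, Guha and Munagala prove strong inapproximability for minimizing the expected minimum of a budgeted set of independent variables \cite{GGM10}. Their reduction, like ours, places a combinatorial problem in the exponents of small probabilities. It concerns a set chosen in advance, and a probe reveals a variable completely. Here the learner is adaptive and a flip returns one bit. Our separator jobs follow a standard device in scheduling reductions \cite{GJ79}.

\paragraph{Bayesian regret.}
For a fixed smooth prior and a growing horizon, optimal rates are known for cumulative regret \cite{lai87} and for simple regret \cite{komiyama}. Gutin and Farias obtain polylogarithmic Bayesian regret from Gittins indices with increasing discount factors \cite{GF16}. Section~\ref{sec:cumulative} uses a similar comparison between discounted and finite-horizon regret. Constant ratios are known for a different objective, the number of times Thompson sampling plays a suboptimal arm \cite{GM14,SV26}.

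\section{Model and the two regrets}\label{sec:model}

Coin $i\in\{1,\ldots,n\}$ has a bias $\theta_i\in[0,1]$. The biases are independent and their priors are known. Given the biases, flips are independent and coin $i$ shows heads with probability $\theta_i$. Every flip costs one unit.

A policy $\pi$ chooses the coin $A_t$ of its $t$th flip from the earlier outcomes and independent randomness. After at most $T$ flips it selects a coin $\hat A$. Its \emph{simple regret} and, when it makes exactly $T$ flips, its \emph{cumulative regret} are
\[
 \SR(\pi)=\E[\theta^*-\theta_{\hat A}],\qquad
 \CR(\pi)=\E\sum_{t=1}^T(\theta^*-\theta_{A_t}).
\]
Write $\SR_T^*$ and $\CR_T^*$ for the minima. Deterministic policies attain both. The coins problem is to minimize $\SR$.

The budget is written in unary. In Section~\ref{sec:hard}, a prior is a list of rational atoms and masses written in binary, and $L$ is the total input length. A policy runs in polynomial time if it computes each action from the input and the past outcomes in time polynomial in $L$. Our algorithms need only the moments $\E\theta_i^a(1-\theta_i)^b$ for $a+b\le2T+1$, supplied as rationals. This covers finitely supported rational priors and Beta priors with rational parameters.

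\section{From schedules to coins}\label{sec:hard}

We first encode a formula as a sequencing problem. We then turn each job into a coin, so that an illegal step multiplies the regret by a large factor.

\subsection{A sequencing problem}

Fix a 3-CNF formula with $m$ clauses, each containing three literal occurrences. Put $T=12m$ and $Q=3m+1$. Time $t$ is the moment at which $t$ steps have been taken. For $0\le t\le T$ define
\[
 H_t=Qt^2\quad(t\text{ even}),\qquad H_t=H_{t-1}+Q\quad(t\text{ odd}).
\]
The increment $H_{t+1}-H_t$ is $Q$ for even $t$ and $Q(4t-1)$ for odd $t$. Hence
\begin{equation}\label{eq:heights}
 H_t\le Qt^2,\qquad Q\le H_{t+1}-H_t\le4QT-Q\qquad(0\le t<T).
\end{equation}

A \emph{job} $i$ has a positive integer payment $p_i$ and an integer threshold function $f_i$ on $\{0,\ldots,T\}$. A sequence of distinct jobs $i_0,\ldots,i_{t-1}$ has \emph{credit} $c_s=p_{i_0}+\cdots+p_{i_{s-1}}$ at time $s$. It is \emph{legal} if $c_s\ge f_{i_s}(s)$ for every $s<t$.

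Clause $j$ occupies the times $12(j-1),\ldots,12j-1$. Its six even times are \emph{slots}. Give each of its literal occurrences one of the first three slots, called its \emph{opening}, and one of the last three, called its \emph{closing}. Distinct occurrences receive distinct slots.

\begin{definition}[Jobs and ports]\label{def:jobs}
Suppose a variable has $d$ occurrences. List its slots as $s_1,\ldots,s_{2d}$, so that occurrence $k$ has slots $s_{2k-1}$ and $s_{2k}$. The opening is $s_{2k-1}$ for a positive occurrence and $s_{2k}$ for a negative one. Put $s_{2d+1}=s_1$. For $k=1,\ldots,2d$, create a \emph{variable job} with \emph{ports} $s_k$ and $s_{k+1}$ and with \emph{bonus} $k\bmod2$. Its payment is $Q$ plus its bonus. If its ports are $u<v$, its threshold is
\begin{equation}\label{eq:variable}
 f(t)=\max\bigl\{H_u,\quad Q((u+v)t-uv),\quad H_v+4QT(t-v)\bigr\}.
\end{equation}

For every odd $u<T$, create a \emph{separator job} with the single port $u$, payment $H_{u+1}-H_u$ and threshold
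\begin{equation}\label{eq:separator}
 f(t)=\max\bigl\{H_u+z_u,\quad H_u+z_u+4QT(t-u)\bigr\}.
\end{equation}
Here $z_u=3j-2$ if $u=12(j-1)+5$, and $z_u=0$ otherwise. The separator at $12(j-1)+5$ follows the three openings of clause $j$ and is called its \emph{check}.
\end{definition}

There are exactly $T$ jobs. Each threshold is the maximum of at most three affine functions with distinct nonnegative integer slopes. We call these functions the \emph{lines} of the job. The middle line in \eqref{eq:variable} is a chord of the parabola $Qt^2$. It lets the job run at two distant times and at no time between them.

\begin{lemma}[Thresholds away from the ports]\label{lem:ports}
At a port $t$, a variable job has $f(t)=H_t$ and a separator has $f(t)=H_t+z_t$. At every other $t\in\{0,\ldots,T\}$, $f(t)\ge H_t+Q$.
\end{lemma}
\begin{proof}
The chord equals $H_u$ at $u$ and $H_v$ at $v$. By \eqref{eq:heights}, the other two lines in \eqref{eq:variable} are no larger at these times. The value of a separator at its port is immediate. Before a job's first port, its constant line is at least $H_t+Q$. After its last port, its steepest line is at least $H_t+Q$. Both facts follow from \eqref{eq:heights}. For $u<t<v$, the chord equals $Qt^2+Q(t-u)(v-t)\ge H_t+Q$.
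\end{proof}

\begin{lemma}[Legal sequences]\label{lem:legal}
\textup{(i)} Every legal sequence of length $t$ has $H_t\le c_t<H_t+Q$.
\textup{(ii)} A legal sequence of length $T$ exists if and only if the formula is satisfiable.
\end{lemma}
\begin{proof}
(i) We show by induction that each job runs at a port and that $c_t-H_t$ is the sum of the bonuses collected. All bonuses together sum to $3m<Q$, so this gives the bounds. If the claim holds at time $t$, then $c_t<H_t+Q$. By Lemma~\ref{lem:ports}, the next job has $t$ as a port. Its payment is therefore $H_{t+1}-H_t$ plus its bonus, if any.

(ii) A legal sequence of length $T$ matches all jobs to ports. The jobs and slots of one variable form a cycle, which has exactly two perfect matchings. In the first, job $k$ runs at $s_k$, and we call the variable true. In the second, job $k$ runs at $s_{k+1}$, and we call it false. Thus matchings of all jobs to ports correspond to truth assignments.

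In either matching, the two slots of an occurrence receive total bonus $1$. The opening receives it exactly when the literal is true. At the check of clause $j$, the bonuses collected therefore sum to $3(j-1)$ plus the number of true literals in the clause. The check's threshold is met exactly when the clause is satisfied. Every other job requires only $c_t\ge H_t$ at its port.
\end{proof}

\subsection{The priors and the regret gap}

Put $W=H_T=QT^2$ and $\eta=2^{-b}$, where the integer $b\ge3$ is chosen below. There is one coin for each job and one further coin, the \emph{anchor}.

\begin{definition}[Hard instance]\label{def:instance}
The coin of job $i$ has bias $0$ with probability $\eta^{p_i}$. For each line $\ell$ of the job, with slope $\sigma$, it has bias $\eta^\sigma/2$ with probability $\eta^{6W-\ell(T)}$. Otherwise it has bias $1$. The anchor has bias $1/2$ with probability $\eta^{5W}$ and bias $1$ otherwise. The budget is $T$.
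\end{definition}

Call a coin \emph{perfect} if its bias is $1$. Every other bias is at most $1/2$. Each line satisfies $0\le\ell(T)\le W+4QT^2=5W$, and each payment satisfies $1\le p_i\le W$. Hence a line's atom has mass at most $\eta^W$, and
\begin{equation}\label{eq:imperfect}
 \Pr(\text{coin $i$ is not perfect})\le4\eta^{p_i}\le\tfrac12.
\end{equation}
The atoms turn thresholds into exponents. For every $s\ge0$,
\begin{equation}\label{eq:line}
 \Pr(\text{coin $i$ has the bias of line $\ell$ and shows $s$ heads in $s$ flips})
 =2^{-s}\eta^{6W-\ell(T-s)}.
\end{equation}

\begin{lemma}[A legal sequence gives small regret]\label{lem:complete}
If the formula is satisfiable, some policy selects a coin that is not perfect with probability at most $4^{T+1}\eta^{6W}$. In particular, $\SR_T^*\le4^{T+1}\eta^{6W}$.
\end{lemma}
\begin{proof}
Take a legal sequence of length $T$. Flip its coins in order, once each, until a head appears. Spend all remaining flips on the coin that showed the head. Select that coin if all its flips are heads. In every other case, select the anchor. There are three ways to select a coin that is not perfect.

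\emph{No head appears.} Then no job coin is perfect. By \eqref{eq:imperfect}, this case contributes at most $4^T\eta^{c_T}\eta^{5W}\le4^T\eta^{6W}$.

\emph{The coin started at time $t$ shows $T-t$ heads.} The $t$ earlier tails have probability at most $4^t\eta^{c_t}$. The selected coin has a nonzero bias, so \eqref{eq:line} bounds the contribution by
\[
 4^t\eta^{c_t}\cdot3\eta^{6W-f_{i_t}(t)}\le3\cdot4^t\eta^{6W}.
\]
The inequality uses legality. The sum over $t<T$ is at most $4^T\eta^{6W}$.

\emph{A coin shows both a head and a tail.} Then some job coin has the bias of a line, and the anchor is selected. This contributes at most $3T\eta^W\eta^{5W}$.

The total is at most $(2\cdot4^T+3T)\eta^{6W}\le4^{T+1}\eta^{6W}$.
\end{proof}

We may assume that every policy makes exactly $T$ flips. A policy that stops early can flip the anchor and ignore the outcomes. A deterministic policy \emph{passes} if, when every flip is answered by a tail, its $T$ flips form a legal sequence of jobs.

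\begin{lemma}[An illegal step gives large regret]\label{lem:sound}
If a deterministic policy does not pass, then with probability at least $2\cdot4^{-(T+1)}\eta^{6W-1}$ some coin is perfect and the selected coin is not. In particular, its simple regret is at least $4^{-(T+1)}\eta^{6W-1}$.
\end{lemma}
\begin{proof}
Answer tails while the flips form a legal sequence. Let $t<T$ be the time of the first flip that does not extend it. Call the $t$ coins already flipped \emph{dead} and the others \emph{live}. There are $T+1-t\ge2$ live coins. Put $c=c_t$. Lemma~\ref{lem:legal} gives
\[
 c<H_t+Q\le H_{t+1}\le W.
\]
Starting with the offending flip, answer tails for dead coins and heads for live coins. This fixes a history and a selected coin $a$.

All dead coins have bias $0$ with probability $\eta^c$. All live coins other than $a$ are perfect with probability at least $2^{-(T+1)}$, and there is at least one such coin. If $a$ is dead, these two events force the history. Since $c\le6W-1$, the claim follows.

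Suppose $a$ is live, and let $s$ be its number of flips in the history. By independence, it suffices to show that
\begin{equation}\label{eq:selected}
 \Pr(a\text{ is not perfect and shows $s$ heads in $s$ flips})\ge2^{-T}\eta^{6W-c-1}.
\end{equation}
For the anchor the probability is $2^{-s}\eta^{5W}$, and $c+1\le W$.

Now let $a$ be a job. If it received the offending flip, put $t'=t$. Then $f_a(t')>c$, because the flip was illegal. Otherwise put $t'=t+1$. Then $f_a(t')\ge H_{t+1}>c$ by Lemma~\ref{lem:ports}. In both cases $s\le T-t'$. Choose a line $\ell$ of $a$ with $\ell(t')\ge c+1$. Its slope is nonnegative, so $\ell(T-s)\ge c+1$. Equation~\eqref{eq:line} gives \eqref{eq:selected}.
\end{proof}

\subsection{The hardness theorem}

\begin{theorem}[Inapproximability of the coins problem]\label{thm:hard}
Fix $\epsilon\in(0,1)$ and put $\alpha=2^{L^{1-\epsilon}}$. Consider unit-cost instances in which each prior has at most five atoms.
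\textup{(i)} It is NP-hard to approximate $\SR_T^*$ within the factor $\alpha$.
\textup{(ii)} If a deterministic polynomial-time policy has simple regret at most $\alpha\SR_T^*$ on all these instances, then $\mathrm P=\mathrm{NP}$. If a randomized one does, then $\mathrm{NP}=\mathrm{RP}$.
Both statements also hold for the error probability $\Pr(\theta_{\hat A}<\theta^*)$.
\end{theorem}
\begin{proof}
Each number in Definition~\ref{def:instance} has $O(Wb)=O(T^3b)$ bits, so $L=O(T^4b)$. Take $b=T^k$ for a fixed integer $k\ge2$ with $(k+4)(1-\epsilon)<k$. The instance is built in polynomial time. For all sufficiently large formulas, $b-4T-5\ge L^{1-\epsilon}$. Hence
\[
 \frac{4^{-(T+1)}\eta^{6W-1}}{4^{T+1}\eta^{6W}}=2^{b-4T-4}\ge2\alpha.
\]

(i) For a satisfiable formula, Lemma~\ref{lem:complete} bounds $\SR_T^*$ by the denominator. For an unsatisfiable formula, no deterministic policy passes, by Lemma~\ref{lem:legal}. Lemma~\ref{lem:sound} then shows that $\SR_T^*$ is at least the numerator.

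(ii) Run the policy, answer tails, and stop at the first illegal flip. Accept if it passes. This test takes polynomial time and never accepts an unsatisfiable formula. For a satisfiable formula, let $q$ be the rejection probability. Apply Lemma~\ref{lem:sound} to each value of the policy's random seed. This gives
\[
 q\cdot4^{-(T+1)}\eta^{6W-1}\le\alpha\cdot4^{T+1}\eta^{6W},
\]
so $q\le1/2$. For a deterministic policy, $q=0$.

Lemmas~\ref{lem:complete} and~\ref{lem:sound} give the same bounds for the error probability.
\end{proof}

Madani et al.\ define the exact problem as that of computing the first action of an optimal policy.

\begin{corollary}[The unit-cost problem]\label{cor:exact}
With unit costs, computing the first action of an optimal policy is NP-hard under Turing reductions.
\end{corollary}
\begin{proof}
After a history of positive probability, the posteriors and the remaining budget form an instance of polynomial length. Repeated calls therefore implement an optimal policy. Apply the test in the proof of Theorem~\ref{thm:hard}(ii).
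\end{proof}

\section{Approximation schemes for a common prior}\label{sec:common}

With a common prior, the state of the learner is a histogram of head and tail counts. We reduce the number of its cells to a polylogarithm in three steps. Flips are made in geometrically growing blocks, as in the buffered execution of \cite[Section~3.1]{guha-planned}. Coins that are clearly worse than another coin are discarded, as in elimination algorithms \cite{EMM06}. Finally, counts are rounded to a sparse grid. The rounding spends a few extra flips and leaves the posterior exactly of the usual form, so the dynamic program incurs no approximation error.

\subsection{Rounded summaries}

Fix $T\ge2$, $\epsilon\in(0,1/4]$ and $\delta\in(0,1)$. Put $S_0=0$ and
\[
 B_k=\max\{1,\lfloor\epsilon S_k\rfloor\},\qquad
 S_{k+1}=S_k+B_k,\qquad M_k=\lfloor\epsilon B_k\rfloor.
\]
Let $K$ be the first index with $S_K\ge T$. Since $B_k\ge\epsilon S_k/2$, we have $K=O(\epsilon^{-1}\log T)$. Put $\Lambda=\lceil\log_2(20KT^{K+2}/\delta)\rceil$. Let $\gamma(v)$ be the largest power of two not exceeding $\max\{1,\epsilon\sqrt{v/\Lambda}/32\}$.

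Each coin has a \emph{level} $k\le K$ and a \emph{summary} $(a,b)$ of heads and tails. Initially $k=0$ and $(a,b)=(0,0)$. A summary is \emph{on the grid} if $\gamma(\min\{a,b\})$ divides $a$. With $\varphi(x)=\arcsin\sqrt x$ and $N=a+b$, its confidence interval is
\[
 I(a,b)=\Bigl[\varphi(a/N)-\sqrt{\Lambda/N},\ \varphi(a/N)+\sqrt{\Lambda/N}\Bigr],\qquad I(0,0)=\mathbb R.
\]

\begin{definition}[Advance]\label{def:advance}
To advance a coin from level $k$ to level $k+1$, put $M=M_k$ and proceed as follows.
\begin{enumerate}
\item Make a \emph{block} of $B_k$ flips and add the outcomes to the summary. Call the result $(a,b)$, and put $g=\gamma(4\min\{a,b\})$.
\item Make $2M$ further flips, of which $J$ are heads. For $0\le j\le M$ put $h(j\mid J)=\binom Mj\binom M{J-j}/\binom{2M}J$.
\item If $g=1$, draw $j$ from $h(\cdot\mid J)$. Otherwise call $j$ \emph{admissible} if $g$ divides $a+j$ and $\min\{j,M-j\}\ge g^2\Lambda$. Draw each admissible $j$ with probability $g\,h(j\mid J)/(1+T2^{-\Lambda})$, and fail with the remaining probability.
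\item Forget the $2M$ flips. The new summary is $(a+j,b+M-j)$. Fail if it is not on the grid.
\end{enumerate}
The coin's \emph{record} consists of its block outcomes and the values $j$.
\end{definition}

At level $k$ the total count is $\sum_{l<k}(B_l+M_l)\le(1+\epsilon)S_k\le2T$. Thus a summary determines its level.

\begin{lemma}[Exact rounding, proved in Appendix~\ref{app:rounding}]\label{lem:rounding}
\textup{(i)} The probabilities in step~3 sum to at most one.
\textup{(ii)} Given the bias $\theta$, a failure-free record with summary $(a,b)$ has probability $\theta^a(1-\theta)^b$ times a factor independent of $\theta$.
\textup{(iii)} Fix $\theta$ and advance the coin $K$ times. With probability at least $1-\delta/(2T^2)$, no advance fails and every summary has $\varphi(\theta)\in I(a,b)$.
\end{lemma}

\begin{lemma}[Few competing summaries]\label{lem:few}
For every real $x$, there are $O(K\Lambda/\epsilon)$ summaries on the grid, over all levels, whose intervals contain $x$.
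\end{lemma}
\begin{proof}
Fix a level with total count $N>0$, and first consider such summaries with $a\le b$. Since $\sqrt a=\sqrt N\sin\varphi(a/N)$, their values of $\sqrt a$ differ by at most $2\sqrt\Lambda$. Let $y$ be the smallest. The values of $a$ lie in an interval of length $4y\sqrt\Lambda+4\Lambda$. They are all multiples of $\gamma(y^2)\ge\max\{1,\epsilon y/(64\sqrt\Lambda)\}$. Hence there are $O(\Lambda/\epsilon)$ of them. For $b<a$, use $\sqrt b=\sqrt N\cos\varphi(a/N)$ and $a=N-b$. Sum over the levels.
\end{proof}

\subsection{The planner and its guarantee}

\begin{algo}[Planning on histograms]\label{alg:histogram}
Start with $\min\{n,T+1\}$ active coins. Solve the following decision process by backward induction, maximizing expected reward.
\begin{enumerate}
\item The state is the remaining budget and the histogram of the active coins' summaries.
\item The learner may advance an active coin of level less than $K$ if the flips fit in the budget. Afterwards, while one active coin's interval lies strictly below another's, discard the former. A failure ends the process with no further reward.
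\item For simple regret, the budget is $\lfloor(1+4\epsilon)T\rfloor$. The learner may stop and select an active coin, earning its posterior mean.
\item For cumulative regret, the budget is $T$. The learner may also make a \emph{blind} flip of an active coin and ignore its outcome. Each action earns its number of flips times the coin's current posterior mean.
\end{enumerate}
Execute the optimal strategy. After a failure, finish arbitrarily.
\end{algo}

\begin{theorem}[Quasi-polynomial schemes]\label{thm:scheme}
Suppose all coins have the same prior. Algorithm~\ref{alg:histogram} uses $\exp(O(\epsilon^{-3}\log^4(T/\delta)))$ arithmetic operations.
\textup{(i)} For simple regret, it makes at most $(1+4\epsilon)T$ flips and has $\SR\le\SR_T^*+\delta$.
\textup{(ii)} For cumulative regret, it makes $T$ flips and has $\CR\le(1+4\epsilon)\CR_T^*+\delta$.
\end{theorem}
\begin{proof}
\emph{Size.} By independence and Lemma~\ref{lem:rounding}(ii), a coin's posterior given all records depends only on its summary. The process is therefore an exact Markov decision process, whose coefficients are computed from the supplied moments. The active intervals intersect pairwise, so all of them contain the largest left endpoint. There are $O(T^2)$ possible endpoints. By Lemma~\ref{lem:few}, the number of states is $(T+2)^{O(K\Lambda/\epsilon)}$. Substituting $\Lambda=O(K\log T+\log(1/\delta))$ gives the running time.

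\emph{A comparison strategy.} The optimum of the process is at least the value of every randomized strategy that uses the full records. Let $\pi$ be an optimal policy with budget $T$. By symmetry, it needs only the first $\min\{n,T+1\}$ coins. Simulate $\pi$, supplying each coin's block outcomes in order. Advance a coin whenever $\pi$ requests an outcome and none is left. If $\pi$ flips coin $i$ exactly $q_i$ times, its blocks contain between $q_i$ and $(1+\epsilon)q_i$ flips. Its advances therefore contain between $q_i$ and $(1+\epsilon)(1+2\epsilon)q_i\le(1+4\epsilon)q_i$ flips.

The strategy generates the later records of a discarded coin internally, from its posterior. These records have the same law as real ones. We may thus analyze the strategy as if it advanced discarded coins for free. Let each discarded coin point to the coin that displaced it. Following pointers leads to an active coin, its \emph{replacement}.

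Sample all records in advance. By Lemma~\ref{lem:rounding}(iii), with probability at least $1-\delta/T$ there is no failure and all intervals are correct. On this event, the simulation reproduces $\pi$, and a replacement has a larger bias than the coin it replaces.

(i) Select the coin chosen by $\pi$, or its replacement if it was discarded. The budget suffices on every path. The selected bias is at least that of $\pi$ except with probability $\delta/T$.

(ii) When a discarded coin is advanced, make the same number of blind flips of its replacement. The full simulation makes at least $\sum_iq_i=T$ flips. Stop it at $T$, making the flips of an unfinished advance blind. On the good event, its regret is at most $(1+4\epsilon)\sum_iq_i(\theta^*-\theta_i)$. On the other event, its regret is at most $T$. Take expectations.
\end{proof}

\section{Cumulative regret under arbitrary priors}\label{sec:cumulative}

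Cumulative regret has a lower bound that can be optimized exactly: the optimal discounted regret with discount factor $\beta=1-1/T$. We convert the discounted optimum into a finite-horizon policy by choosing a time to commit. Assume $T\ge2$.

Represent each coin by a Markov chain on its head and tail counts $(a,b)$, with the posterior mean as reward. Make the states with $a+b=T$ absorbing. The index theorem \cite{GJ74} assigns an index to each state, so that always playing a chain of largest index maximizes the expected discounted reward. For finite chains the indices are computable in polynomial time \cite{VWB85}. A coin's \emph{key} is the smallest index it has had so far, which is Weber's prevailing charge \cite{weber92}.

\begin{algo}[Index, then commit]\label{alg:commit}
The index rule flips the coin with the largest key, breaking ties by label. For $1\le k\le T$, policy $\pi_k$ follows this rule for $k$ flips and then repeats the $k$th coin until time $T$. Execute the policy $\pi_k$ with the largest expected reward.
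\end{algo}

\begin{theorem}[A constant ratio for cumulative regret]\label{thm:cumulative}
For arbitrary independent priors, Algorithm~\ref{alg:commit} runs in polynomial time and has
\[
 \CR\le\frac{\CR_T^*}{1-\beta^T}\le\frac e{e-1}\,\CR_T^*.
\]
\end{theorem}
\begin{proof}
The rule leaves a coin only when its key has just decreased, so every waiting coin has index equal to its key. It therefore always plays a largest index. Let $\rho_t$ be its expected regret at flip $t$. By the index theorem, $D=\sum_{t\ge1}\beta^{t-1}\rho_t$ is the smallest discounted regret for these chains.

\emph{The lower bound.} Let $\rho_1^*,\ldots,\rho_T^*$ be the expected regrets of an optimal $T$-flip policy, and let $\rho_s^*$ be the smallest. After time $T$, repeat forever the coin it used at flip $s$. Since $\sum_{t\ge1}\beta^{t-1}=T$,
\[
 D\le T\rho_s^*+\sum_{t\le T}\beta^{t-1}(\rho_t^*-\rho_s^*)\le\CR_T^*.
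\]

\emph{Commitment.} Put $R_k=\sum_{t\le k}\rho_t$ and $V=\min_k\CR(\pi_k)$. For every $k$,
\[
 V\le\CR(\pi_k)=R_{k-1}+(T-k+1)\rho_k,
 \qquad\text{so}\qquad
 R_k\ge\frac{(T-k)R_{k-1}+V}{T-k+1}.
\]
Induction gives $R_k\ge kV/T$. The weights $\beta^{t-1}$ decrease, so summation by parts gives
\[
 D\ge\sum_{t\le T}\beta^{t-1}\rho_t\ge\frac VT\sum_{t\le T}\beta^{t-1}=(1-\beta^T)V.
\]
Together with $\beta^T\le1/e$, this proves the ratio.

\emph{Running time.} It suffices to compute the rule's expected reward at each flip $t\le T$. Each coin's keys form a nonincreasing sequence determined by its own outcomes, and the rule merges these sequences. A flip of coin $i$ from state $(a,b)$ with key $w$ is the $t$th flip exactly when $t-1-a-b$ flips of other coins rank ahead of $(w,i)$. The other coins' counts, truncated at $T$, are independent. Their laws, and the joint law of each coin's state and key, follow by forward recursion. A convolution gives the required probability.
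\end{proof}

\appendix
\section{Illustrative Examples}\label{app:examples}

\begin{example}[Reward does not control regret]\label{ex:reward}
Let $T=1$ and $0<h<1$. Coin~1 has bias $1-h$. Coin~2 has bias $1$ with probability $1-h$ and bias $0$ otherwise. One flip reveals coin~2, so $\SR_1^*=0$. Always selecting coin~1 earns at least a fraction $1-h$ of the optimal reward, but has regret $h(1-h)>0$.
\end{example}

\begin{example}[Thompson sampling has no constant ratio]\label{ex:ts}
Coin~1 has bias $1/2$. Coin~2 has bias $0$ or $1/2+h$ with equal probability. Always flipping coin~1 shows that $\CR_T^*\le Th/2$. Thompson sampling starts with coin~2 with probability $1/2$, so its first flip alone has expected regret at least $1/8$. The ratio is unbounded as $h\to0$.
\end{example}

\section{Rounding proofs}\label{app:rounding}

\begin{proof}[Proof of Lemma~\ref{lem:rounding}]
Put $\xi=2^{-\Lambda}\ge e^{-\Lambda}$. Every summary has $\min\{a,b\}\le T$, so $g\le T$.

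(i) Let $g>1$. Call $J$ \emph{wide} if $\min\{J,2M-J\}\ge g^2\Lambda$. If $h(j\mid J)>0$, then $j\le J$ and $M-j\le2M-J$. Thus no admissible $j$ has positive probability unless $J$ is wide.

For wide $J$, the law $h(\cdot\mid J)$ is hypergeometric with variance
\[
 \sigma^2=\frac{J(2M-J)}{4(2M-1)}\ge\frac{g^2\Lambda}8.
\]
Every hypergeometric law is the law of a sum of independent Bernoulli variables \cite{VM82}. Since $|1-q+qe^{\mathrm i\omega}|^2=1-4q(1-q)\sin^2(\omega/2)$, its characteristic function has modulus at most $\exp(-2\sigma^2\sin^2(\omega/2))$. At $\omega=2\pi r/g$ with $0<r<g$, we have $\sin(\omega/2)\ge2/g$, so the modulus is at most $\xi$. Fourier inversion modulo $g$ gives
\begin{equation}\label{eq:residue}
 \Bigl|\,g\sum_{j:\ g\mid a+j}h(j\mid J)-1\Bigr|\le T\xi.
\end{equation}
This proves (i).

(ii) Let $j^\circ$ count the heads among the first $M$ of the $2M$ flips. Its conditional law given $J$ is $h(\cdot\mid J)$. Averaging over $J$, an admissible $j$ is drawn with probability
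\[
 \frac g{1+T\xi}\binom Mj\theta^j(1-\theta)^{M-j}.
\]
For $g=1$ the same holds for every $j$, without the first factor. Multiply over the blocks and rounding steps of the record.

(iii) \emph{Correct intervals.} Call a pair $(a,b)$ \emph{typical} if $\varphi(\theta)\in I(a,b)$. Jensen's inequality bounds the binary relative entropy:
\[
 \mathrm{kl}(x,\theta)\ge-2\ln\Bigl(\sqrt{x\theta}+\sqrt{(1-x)(1-\theta)}\Bigr)
 =-2\ln\cos(\varphi(x)-\varphi(\theta))\ge(\varphi(x)-\varphi(\theta))^2.
\]
By the Chernoff bound, the counts of a fixed number of ordinary flips are atypical with probability at most $2\xi$. By the proof of (ii), a failure-free record is at most $T^K$ times as likely as it would be with ordinary binomial values $j$. There are $2K$ summaries, counting those after step~1. Hence an atypical one occurs with probability at most $4KT^K\xi$.

Put $p=\min\{\theta,1-\theta\}$. Sine and cosine are $1$-Lipschitz, so a typical pair satisfies
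\begin{equation}\label{eq:typical}
 \Bigl|\sqrt{\min\{a,b\}}-\sqrt{(a+b)p}\Bigr|\le\sqrt\Lambda.
\end{equation}

\emph{Failure in step~3.} Suppose the summary after step~1 is typical and $g>1$. Write $N=a+b$ and $v=\min\{a,b\}$. The definition of $g$ gives $\epsilon^2v\ge256g^2\Lambda$. Then \eqref{eq:typical} gives $Np\ge v/4$. Also,
\[
 N\le(1+\epsilon)S_{k+1}\le(1+\epsilon)(1+2/\epsilon)B_k\le3B_k/\epsilon.
\]
Since $\epsilon^2N\ge3$, it follows that $M\ge\epsilon^2N/6$. Therefore $Mp\ge\epsilon^2v/24\ge4g^2\Lambda$.

Apply \eqref{eq:typical} to $(j^\circ,M-j^\circ)$. Except with probability $2\xi$, we have $\min\{j^\circ,M-j^\circ\}\ge g^2\Lambda$, and then $J$ is wide. By \eqref{eq:residue}, step~3 succeeds with probability at least
\[
 \frac{(1-T\xi)(1-2\xi)-2T\xi}{1+T\xi}\ge1-6T\xi.
\]

\emph{Failure in step~4.} Suppose the summaries after steps~1 and~4 are both typical, with smaller counts $v$ and $v'$. The total count at most doubles between them. Equation~\eqref{eq:typical} gives $\sqrt{v'}\le\sqrt2(\sqrt v+\sqrt\Lambda)+\sqrt\Lambda$, so $v'\le\max\{4v,81\Lambda\}$. Since $\gamma(81\Lambda)=1$, the power of two $\gamma(v')$ divides $g$. It therefore divides $a+j$, and the new summary is on the grid.

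The total probability of a failure or an incorrect interval is at most $4KT^K\xi+6KT\xi\le10KT^K\xi\le\delta/(2T^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{EMM06}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\emph{Journal of Machine Learning Research}, 7, 2006.

\bibitem{GJ79}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability}.
W.~H. Freeman, 1979.

\bibitem{GJ74}
J.~C. Gittins and D.~M. Jones.
A dynamic allocation index for the sequential design of experiments.
In \emph{Progress in Statistics}. North-Holland, 1974.

\bibitem{GGM10}
A.~Goel, S.~Guha, and K.~Munagala.
How to probe for an extreme value.
\emph{ACM Transactions on Algorithms}, 7(1), 2010.

\bibitem{guha-future}
S.~Guha.
Budgeted Bayesian bandits for future utilization.
arXiv:2610.24156, 2026.

\bibitem{guha-planned}
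S.~Guha.
Planned restlessness: Delayed meta bandits with budgets.
arXiv:2610.38955, 2026.

\bibitem{GM07}
S.~Guha and K.~Munagala.
Approximation algorithms for budgeted learning problems.
In \emph{STOC}, 2007.

\bibitem{GM13}
S.~Guha and K.~Munagala.
Approximation algorithms for Bayesian multi-armed bandit problems.
arXiv:1306.3525, 2013.

\bibitem{GM14}
S.~Guha and K.~Munagala.
Stochastic regret minimization via Thompson sampling.
In \emph{COLT}, 2014.

\bibitem{GF16}
E.~Gutin and V.~F. Farias.
Optimistic Gittins indices.
In \emph{NeurIPS}, 2016.

\bibitem{komiyama}
J.~Komiyama, K.~Ariu, M.~Kato, and C.~Qin.
Rate-optimal Bayesian simple regret in best arm identification.
\emph{Mathematics of Operations Research}, 2023.

\bibitem{lai87}
T.~L. Lai.
Adaptive treatment allocation and the multi-armed bandit problem.
\emph{The Annals of Statistics}, 15(3), 1987.

\bibitem{mlg-uai}
O.~Madani, D.~J. Lizotte, and R.~Greiner.
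Active model selection.
In \emph{UAI}, 2004. arXiv:1207.4138.

\bibitem{mlg-colt}
O.~Madani, D.~J. Lizotte, and R.~Greiner.
The budgeted multi-armed bandit problem.
In \emph{COLT}, open problems, 2004.

\bibitem{SV26}
M.~Sellke and G.~Valiant.
Thompson sampling is 2-competitive for mistakes.
Preprint, 2026.

\bibitem{VWB85}
P.~Varaiya, J.~Walrand, and C.~Buyukkoc.
Extensions of the multiarmed bandit problem: The discounted case.
\emph{IEEE Transactions on Automatic Control}, 30(5), 1985.

\bibitem{VM82}
V.~A. Vatutin and V.~G. Mikhailov.
Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles.
\emph{Theory of Probability and Its Applications}, 27(4), 1982.

\bibitem{weber92}
R.~Weber.
On the Gittins index for multiarmed bandits.
\emph{The Annals of Applied Probability}, 2(4), 1992.

\end{thebibliography}

\end{document}
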